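# PHASE RETRIEVAL WITH SUB-GAUSSIAN MEASUREMENTS AT THE GAUSSIAN THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb R^n$ from the moduli of $m$ linear measurements with i.i.d. sub-Gaussian entries. Known guarantees for efficient algorithms require $m\ge Cn$, where $C$ is unspecified and depends on the distribution. For random signs they also require a flat signal. We prove that the sampling ratio need not depend on the distribution or on the signal. Let $\alpha_*\approx1.13$ be the threshold of Bayes-optimal message passing for Gaussian measurements. For every $\alpha>\alpha_*$, every sub-Gaussian distribution and every fixed signal, a polynomial-time algorithm recovers the signal exactly, up to sign, from $\alpha n$ measurements with high probability. The only exception is unavoidable: random signs cannot identify some vectors with at most two nonzero coordinates. The algorithm is stable under noise and tolerates a small constant fraction of outliers.

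**Keywords.** Message passing; Phase retrieval; Sub-Gaussian measurements; Universality.

## 1. INTRODUCTION

**1.1. Problem setting.** In real phase retrieval one observes
$$y_i\approx|\langle a_i,x\rangle|,\qquad i=1,\dots,m,$$
and seeks $x\in\mathbb R^n$ up to sign. Intensity data are put in this form by taking square roots. We use the following model.

**Definition 1.1.** (Sub-Gaussian measurements) A measurement vector $a=(\xi_1,\dots,\xi_n)$ has independent coordinates with the law of a variable $\xi$ such that
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \|\xi\|_{\psi_2}:=\sup_{p\ge1}p^{-1/2}\|\xi\|_{L^p}\le K.$$
We write $\tau=\mathbb E\xi^4\ge1$.

**Definition 1.2.** (Observations) The observations are *$(\nu,\gamma)$-accurate* if the pairs $(a_i,y_i)$ are independent copies of a pair $(a,y)$ with
$$\mathbb P\big(\big|y-|\langle a,x\rangle|\big|>\nu\big)\le\gamma.$$
The error may depend on $a$ in any way. A row whose error exceeds $\nu$ is an *outlier*.

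**Remark 1.1.** We allow $\tau=1$, which means that $\xi$ is a random sign. In that case $(x_1,x_2,0,\dots,0)$ and $(x_2,x_1,0,\dots,0)$ always produce the same moduli.

For independent standard Gaussian variables $G,G'$, define
$$\alpha_*=\sup_{0<q<1}\frac{q}{1-\sqrt{1-q}\;\mathbb E\big[G^2\operatorname{sech}(\sqrt q\,GG')\big]}.\tag{1.1}$$
Letting $q\to1$ gives $\alpha_*\ge1$, and $\operatorname{sech}\le1$ gives $\alpha_*\le2$. This is the threshold of Bayes-optimal approximate message passing (AMP) for Gaussian measurements. Its numerical value is about $1.13$ [9, 11].

**1.2. Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. The restriction of $x$ to $J\subset[n]$ is $x_J$, extended by zeros when needed. We put $\operatorname{sign}(0)=1$, and $[t]_\Lambda$ is $t$ clipped to $[-\Lambda,\Lambda]$.

Constants $c,C>0$ may depend on $K$ and on the fixed parameters of a statement, but never on $n$, $x$ or $\nu$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the signals and distributions allowed in the statement.

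**1.3. Our contributions.** Li and Xia [1] proved that truncated Riemannian gradient descent succeeds when $\tau>1$ and $m\ge C_{K,\tau}n$. In their experiments, uniform and ternary measurements of a very spiky signal needed about the same ratio $m/n$. This raises the question whether the ratio has to depend on $K$, $\tau$ or the signal at all. Our main result, Theorem 3.4, shows that it does not:

(i) every ratio above $\alpha_*$ suffices in polynomial time, for all distributions and signals when $\tau>1$;

(ii) the error is then $O(\nu)$, and recovery is exact when $\nu=0$, even with outliers;

(iii) for random signs, the same ratio gives exact recovery of every signal with at least three nonzero coordinates.

The main obstacle is that $\langle a,x\rangle$ is far from Gaussian when $x$ has large coordinates, and these may occur at many scales. We locate the large coordinates and treat their contribution as a known reference added to each measurement. The key inequality, Lemma 3.1, says that no reference can make message passing slower than it is in the Gaussian problem.

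A second obstacle is that almost every row must be used both for initialization and for iteration. We handle this by leaving out blocks of rows and averaging the initial estimate over subsets of blocks.

**1.4. Related works.** Stability of sub-Gaussian phase retrieval was established in [2]. Convex programming needs $O(n)$ measurements when $\tau>1$ [3], and also for random signs if $\|x\|_\infty/\|x\|$ is small [4, 5]. The explicit bound in [5] is $m\ge CK^{20}(\tau-1)^{-5/2}n$ for $1<\tau\le2$. Nonconvex methods were analyzed with $O(n\log^2n)$ measurements in [6] and with $O(n)$ in [1]. Recent work weakens the tail assumptions [7] and characterizes stability on spans of independent variables [8]. None of these results gives a sampling ratio independent of the distribution.

For Gaussian measurements, weak recovery begins at ratio $1/2$ [12]. AMP reaches any fixed accuracy above $\alpha_*$ [9], from a spectral start [10] or a random one [11], and it is optimal among first-order methods with boundedly many steps [13]. Lattice reduction needs only $n+1$ Gaussian measurements, but its guarantee requires exponentially small noise [14]. The universality theorems for AMP in [15, 16, 17] concern vectors with a limiting empirical distribution, which excludes spiky signals. They do not yield exact phase retrieval.

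Several of our tools have earlier origins. Omitting a row from its own input is the cavity method; see [15, 18]. The posterior mean update is due to Rangan [19]. A linear iteration started from the unknown signal is used as a proof device in [10]. Stabilization by averaging over subsamples is studied in [20]. Our stopping rule for large coordinates is a form of Servedio's critical index [21], and our last step uses $\ell_1$ decoding [22].

## 2. BLOCK MESSAGE PASSING ALGORITHM

The inner iteration acts on triples $(a_i,s_i,y_i)$ with $y_i\approx|s_i+\langle a_i,x\rangle|$, where the *reference* $s_i$ is known.

---

**Algorithm 1** Block message passing

1. **Input:** Disjoint blocks $\mathcal B_1,\dots,\mathcal B_N$ of $m_0=\lfloor\beta n/N\rfloor$ triples each, functions $h_t$, numbers $b_t$, and a vector $z^0(S)$ for every $S\subset[N]$.
2. **Loop:** For $t=0,\dots,T-1$ and every $S\subset[N]$, set
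$$z^{t+1}(S)=\frac1N\sum_{k\in S}F_{k,t}\big(z^t(S\setminus k)\big),\qquad F_{k,t}(z)=\frac1{m_0}\sum_{i\in\mathcal B_k}a_i\,h_t(\langle a_i,z\rangle,y_i,s_i)-b_tz.$$
3. **Output:** $z^T([N])$.

---

The numbers $N$ and $T$ are constants, so one run costs $O(n^2)$ operations.

The full method uses two subroutines. HEAD$(J)$, constructed in Lemma 3.2, lists guesses $(z,\hat\sigma)$ for $(x_J,\|x_{J^c}\|)$. FLAT, constructed from Algorithm 1 in Theorem 3.3, lists guesses for a unit vector with small coordinates.

---

**Algorithm 2** Recovery of an arbitrary signal

1. **Input:** The pairs $(a_i,y_i)$ and constants $\beta,j_0,\Lambda,\kappa$. Set aside disjoint sets of $m_1=\lfloor\beta n\rfloor$ main rows, $O(\log n)$ rows for HEAD, and $m_2=\lceil\sqrt n\rceil$ test rows.
2. **Search:** Start a queue with the empty tuple and the $n$ tuples $(1),\dots,(n)$. For each $J$ in the queue and each $(z,\hat\sigma)$ in HEAD$(J)$, record $z$. If $\hat\sigma>0$, also do the following.
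   - Apply FLAT to the main triples $\big((a_i)_{J^c},\langle a_i,z\rangle/\hat\sigma,y_i/\hat\sigma\big)$. Record $z+\hat\sigma w$ for each output $w$.
   - If $1\le|J|<j_0$, let $p$ be the first entry of $J$ and compute
$$\mu=\frac1{m_1}\sum_{i\ \mathrm{main}}\Big[\frac{y_i^2-\langle a_i,z\rangle^2}{\hat\sigma(\|z\|+\hat\sigma)}\Big]_\Lambda(a_i)_p\,a_i.\tag{2.1}$$
   Add $(J,j)$ to the queue for each $j\notin J$ such that $|\mu_j|$ is among the $\Lambda^3$ largest moduli.
3. **Refine:** For each recorded $\tilde x$, solve the linear program
$$\min_{z}\sum_{i\ \mathrm{main}}\big|\langle a_i,z\rangle-\operatorname{sign}(\langle a_i,\tilde x\rangle)\,y_i\big|.\tag{2.2}$$
The *candidates* are these solutions and the recorded vectors.
4. **Output:** A candidate $\hat x$ of least score. The score of $z$ is the $\lceil\kappa m_2/2\rceil$-th largest residual $\big||\langle a_i,z\rangle|-y_i\big|$ among the test rows.

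---

We count real arithmetic operations and evaluations of fixed scalar functions at unit cost. The noise level $\nu$ is not an input.

## 3. MAIN RESULTS

We first analyze Algorithm 1 under two conditions.

**Condition 1: Flat signal with a reference (FR($\theta$)).** The triples are independent copies of $(a,s,y)$, where $a$ is as in Definition 1.1 and $s$ is independent of $a$. Moreover,
$$\|x\|=1,\qquad\|x\|_\infty\le\theta,\qquad\mathbb P\big(\big|y-|s+\langle a,x\rangle|\big|>\theta\big)\le\theta.$$

**Condition 2: Rule from $v$ to $v'$ at ratio $\beta$.** Such a rule is a pair $(h,b)$, where $b\in\mathbb R$ and $h(u,y,s)$ is smooth in $(u,y)$ and even in $y$. For some constant $L$, we have $|\partial_uh|\le L$, and all derivatives in $(u,y)$ of orders $0$ to $4$ are bounded by $L(1+|u|)$. For every value $s$ of the reference,
$$\mathbb E\,\partial_yh=1,\qquad\mathbb E\,\partial_uh=b,\qquad\mathbb E\,h^2=\beta v'\tag{3.1}$$
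when $(u,y)=(G+\sqrt v\,G',\,s+G)$.

The iterates should resemble $x$ plus a flat orthogonal error of squared norm $v$. We measure this by
$$\operatorname{err}_v(z)=|\langle z,x\rangle-1|+\big|\|z\|^2-1-v\big|+\|z\|_4.$$

**Theorem 3.1.** (General convergence result) *Fix $\beta,D>0$, an integer $T$, and rules $(h_t,b_t)$ from $v_t$ to $v_{t+1}$ at ratio $\beta$ for $0\le t<T$. There is a constant $C$, independent of $N,\theta,\varepsilon_0$, with the following property. Assume FR($\theta$) and*
$$\delta:=\varepsilon_0+\theta^{1/4}+N^{-1/2}\le1/C.$$
*Suppose that $z^0(S)$ depends only on the blocks in $S$ and on randomness independent of all blocks. Suppose also that w.h.p., for all $|S|\ge N-2T$,*
$$\operatorname{err}_{v_0}(z^0(S))\le\varepsilon_0,\qquad\sum_{l\in S}\|z^0(S)-z^0(S\setminus l)\|^2\le D.\tag{3.2}$$
*Then w.h.p. $\operatorname{err}_{v_T}(z^T([N]))\le C\delta$.*

The constant $\alpha_*$ enters through the next lemma.

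**Lemma 3.1.** *Let $\alpha_*/\beta<\rho<1$ and $v>0$. There is a rule from $v$ to $\rho v$ at ratio $\beta$ that is valid for all $s\in\mathbb R$.*

**Theorem 3.2.** (Initialization result) *For $\beta'>1/2$ there are $c_0,\theta_0>0$ and two estimators with values in the unit ball, each using at most $\beta'n$ triples, with the following property. Under FR($\theta_0$), one of them, determined by the law of $s$, returns w.h.p. a vector $w$ with $|\langle w,x\rangle|\ge c_0$.*

**Theorem 3.3.** (Recovery of flat signals) *Let $\beta>\alpha_*$ and $\varepsilon>0$. For every sufficiently small $\theta$ there is a procedure FLAT that uses at most $\beta n$ triples and returns $O(1)$ vectors. Under FR($\theta$), w.h.p. one of them is within distance $\varepsilon$ of $x$.*

Three lemmas reduce arbitrary signals to this case. In each of them the observations are $(\nu,\gamma)$-accurate. Given $J$, put $\sigma=\|x_{J^c}\|$. Call $(z,\hat\sigma)$ *good for $J$* if $z$ is supported on $J$ and
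$$\|z-x_J\|+|\hat\sigma-\sigma|\le\gamma\sigma.$$

**Lemma 3.2.** *Fix $j_0$, and let $\gamma>0$ be sufficiently small. There is a procedure HEAD that uses $O(\log n)$ rows and lists $O(\log n)$ pairs. For each fixed $J$ with $|J|\le j_0$, w.h.p. some listed $z$ satisfies $\|z-x\|\le C(\sigma+\nu)$. If $\nu<\gamma\sigma$, then w.h.p. some listed pair is good for $J$.*

**Lemma 3.3.** *Fix $\theta>0$. Take the integer $\Lambda$ sufficiently large, and then $\gamma$ sufficiently small. Let $(z,\hat\sigma)$ be a fixed good pair for $J$, with $\nu<\gamma\sigma$. Suppose that $p\in J$ and $j\notin J$ satisfy $|x_p|\ge\theta\|x\|$ and $|x_j|\ge\theta\sigma$. Then w.h.p. $|\mu_j|$ is among the $\Lambda^3$ largest moduli in (2.1).*

**Lemma 3.4.** *For $\beta>1$ there are $\eta,C>0$ with the following property. Suppose that $\gamma\le\eta$, and that $r>0$ satisfies*
$$\mathbb P\big(|\langle a,x\rangle|\le r/\eta\big)\le\eta.\tag{3.3}$$
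*Then w.h.p., for all $\tilde x$ with $\|\tilde x-x\|\le r$, every solution $z$ of (2.2) satisfies $\|z-x\|\le C\nu$.*

To treat $\tau=1$ and $\tau>1$ together, define
$$\operatorname{gap}(z,x)=\frac{\|\langle a,z\rangle^2-\langle a,x\rangle^2\|_{L^2(a)}}{\|z\|+\|x\|},\qquad\operatorname{gap}(0,0)=0.$$

**Theorem 3.4.** (Recovery at the Gaussian threshold) *Let $\alpha>\alpha_*$. There are $\gamma,C>0$ and parameters for Algorithm 2, depending only on $\alpha,K,\tau$, such that the following holds. Let $x\in\mathbb R^n$ and $\nu\ge0$ be arbitrary, let $m\ge\alpha n$, and let the observations be $(\nu,\gamma)$-accurate. Then w.h.p.*
$$\operatorname{gap}(\hat x,x)\le C\nu.$$
*In particular, w.h.p.:*

*(i) if $\tau>1$, then $\operatorname{dist}(\hat x,x)\le C\nu$;*

*(ii) if $\tau=1$, $\nu=0$ and $x$ has at least three nonzero coordinates, then $\hat x=\pm x$.*

*The algorithm uses $n^{4+o(1)}$ operations, together with $n^{1+o(1)}$ spectral decompositions and linear programs of dimension $O(n)$.*

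**Remark 3.1.** The signal is fixed before the measurements are drawn. This is necessary at such ratios, because injectivity on all signals requires $m\ge2n-1$ [23].

We prove no computational lower bound. However, a smaller universal constant would give a noise-tolerant algorithm that beats Bayes-optimal AMP for Gaussian measurements, which is conjectured to be impossible (see [9, 10]). The constants in our running time are very large, and we make no claim about practical performance.

## 4. PROOFS

The standard facts (P1)–(P5) and Lemma 5.1 are in the Appendix.

**4.1. The estimation of expectation.**

**Lemma 4.1.** *Assume FR($\theta$), and let $(h,b)$ be a rule from $v$ to $v'$ at ratio $\beta$. For fixed $z$ with $\operatorname{err}_v(z)\le1$, put $H=h(\langle a,z\rangle,y,s)$. Then*
$$\|\mathbb E[aH]-bz-x\|+|\mathbb EH^2-\beta v'|\le C\big(\operatorname{err}_v(z)+\theta^{1/4}\big).$$

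*Proof.* Let $H^0=h(\langle a,z\rangle,s+\langle a,x\rangle,s)$. Since $h$ is even in $y$,
$$|H-H^0|\le2L(1+|\langle a,z\rangle|)\min\big\{1,\big|y-|s+\langle a,x\rangle|\big|\big\}.$$
The minimum has $L^4$ norm at most $2\theta^{1/4}$, so
$$\|H-H^0\|_{L^2}\le C\theta^{1/4}.\tag{4.1}$$
By (P1) it suffices to treat $H^0$, and we may condition on $s$.

Expand $H^0$ and $\partial H^0/\partial\xi_j$ around $\xi_j=0$. Since $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=1$,
$$\big|\mathbb E[\xi_jH^0]-\mathbb E[\partial H^0/\partial\xi_j]\big|\le C(z_j^2+x_j^2).$$
Hence, with the derivatives evaluated at the same point as $H^0$,
$$\big\|\mathbb E[aH^0]-z\,\mathbb E\partial_uh-x\,\mathbb E\partial_yh\big\|\le C(\|z\|_4^2+\theta).$$
By (P5), replacing $a$ by a Gaussian vector changes $\mathbb E\partial_uh$, $\mathbb E\partial_yh$ and $\mathbb Eh^2$ by at most $C(\|z\|_4+\theta)$.

The covariance entries of the resulting pair $(\langle a,z\rangle,\langle a,x\rangle)$ are within $\operatorname{err}_v(z)$ of those of $(G+\sqrt vG',G)$. Gaussian interpolation between the two covariances therefore costs at most $C\operatorname{err}_v(z)$. Now apply (3.1). $\square$

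**4.2. Proof of Theorem 3.1.** Let $\mathcal S_t=\{S:|S|\ge N-2(T-t)\}$. We prove by induction that w.h.p., for all $S\in\mathcal S_t$,
$$\operatorname{err}_{v_t}(z^t(S))\le C_t\delta,\qquad\sum_{l\in S}\|z^t(S)-z^t(S\setminus l)\|^2\le C_t.\tag{4.2}$$
No constant in this proof depends on $N$, and we may assume $C_t\delta\le1$. The number of sets is fixed as $n\to\infty$, so we can treat them one at a time. Note that $z^t(S)$ never depends on blocks outside $S$.

Fix $S\in\mathcal S_{t+1}$ and write $F_k=F_{k,t}$. For distinct $k,l\in S$, put
$$z^{(k)}=z^t(S\setminus k),\qquad z^{(kl)}=z^t(S\setminus\{k,l\}),\qquad d_{kl}=\|z^{(k)}-z^{(kl)}\|.$$
Both sets belong to $\mathcal S_t$, and both vectors are independent of block $k$. By (4.2),
$$\sum_{k\ne l}d_{kl}^2\le C_tN.\tag{4.3}$$
For deterministic $z$, let $\bar F(z)=\mathbb EF_k(z)$ and $F_k^\circ(z)=F_k(z)-\bar F(z)$. Lemma 4.1 and $|S|\ge N-2T$ give
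$$\|z^{t+1}(S)-x-e\|\le C\delta,\qquad e:=\frac1N\sum_{k\in S}F_k^\circ(z^{(k)}).$$
Apply Lemma 5.1 to each block, conditionally on everything else. We obtain $\langle e,x\rangle\to0$ and $\|e\|_4\to0$ in probability. Since $n/m_0\to N/\beta$, Lemmas 4.1 and 5.1 also give, w.h.p.,
$$\|F_k^\circ(z^{(k)})\|^2=N\big(v_{t+1}+O(\delta)\big).\tag{4.4}$$
Thus the diagonal terms of $\|e\|^2$ sum to $v_{t+1}+O(\delta)$.

*(a) The cross terms.* Put $\Delta_{kl}=F_k^\circ(z^{(k)})-F_k^\circ(z^{(kl)})$. Then
$$\langle F_k^\circ(z^{(k)}),F_l^\circ(z^{(l)})\rangle-\langle\Delta_{kl},\Delta_{lk}\rangle\to0\tag{4.5}$$
in probability. Indeed, the difference consists of three inner products. Each has a factor $F_l^\circ(z^{(kl)})$, which is independent of block $k$, or a factor $F_k^\circ(z^{(kl)})$, which is independent of block $l$. That factor is bounded w.h.p., so Lemma 5.1 applies to the other one.

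Let $A_k$ be the matrix of block $k$. Let $p_{kl}\in\mathbb R^{m_0}$ be the difference between the values of $h_t$ on this block at $z^{(k)}$ and at $z^{(kl)}$. By independence and Chebyshev's inequality, w.h.p.
$$\|p_{kl}\|\le L\|A_k(z^{(k)}-z^{(kl)})\|\le2L\sqrt{m_0}\,d_{kl}.\tag{4.6}$$
By (P1), $\Delta_{kl}$ differs from $A_k^\top p_{kl}/m_0$ by a vector of norm at most $Ld_{kl}$. Using (P2), we get
$$|\langle\Delta_{kl},\Delta_{lk}\rangle|\le Cd_{kl}d_{lk}\Big(\frac{\|A_kA_l^\top\|}{m_0}+\frac{\|A_k\|+\|A_l\|}{\sqrt{m_0}}+1\Big)\le C\sqrt N\,d_{kl}d_{lk}.$$
By (4.3) and (4.5), the cross terms of $\|e\|^2$ total $O(N^{-1/2})$ w.h.p. This proves the first part of (4.2) at time $t+1$.

*(b) Stability.* We have
$$z^{t+1}(S)-z^{t+1}(S\setminus l)=\frac{F_l(z^{(l)})}N+\frac1{Nm_0}\sum_{k\in S\setminus l}A_k^\top p_{kl}-\frac{b_t}N\sum_{k\in S\setminus l}\big(z^{(k)}-z^{(kl)}\big).$$
The matrix formed by all blocks has norm at most $C\sqrt n$. By (4.4) and (4.6), the squared norm of the right side is at most $CN^{-1}(1+\sum_kd_{kl}^2)$. Sum over $l$ and use (4.3). $\square$

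**4.3. Proof of Lemma 3.1.** Put $q=1/(1+v)$ and $d=1-q$, so that $v=d/q$. The variables $U=G+\sqrt vG'$ and $W=G-qU$ are independent, and $W\sim\mathcal N(0,d)$. With $\omega=s+qU$, we have $Y:=s+G=\omega+W$. Gaussian integration by parts gives
$$\mathbb E[Wh]=d\,\mathbb E\partial_yh,\qquad\mathbb E[Uh]=(1+v)\,\mathbb E[\partial_uh+q\,\partial_yh].$$
We take $b=-q$. The requirements (3.1) become
$$\mathbb E[Wh]=d,\qquad\mathbb E[Uh]=0,\qquad\mathbb Eh^2=\beta\rho v.\tag{4.7}$$

*(a) The least favorable reference.* Consider
$$h^0=\mathbb E\big[W\,\big|\,U,|Y|\big]=Y\tanh(\omega Y/d)-\omega.$$
Then $\mathbb E[Uh^0]=0$ and $\mathbb E[Wh^0]=\mathbb E(h^0)^2=:d\,I(s)$. For $Z\sim\mathcal N(t,1)$,
$$\mathbb E\operatorname{Var}\big(Z\,\big|\,|Z|\big)=\mathbb E\big[Z^2\operatorname{sech}^2(tZ)\big]=e^{-t^2/2}\,\mathbb E\big[G^2\operatorname{sech}(tG)\big]=:f(t).$$
Therefore $I(s)=1-\mathbb Ef(\omega/\sqrt d)$, where $\omega\sim\mathcal N(s,q)$.

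The function $f$ is even and decreasing in $|t|$, so it is a mixture of indicators of symmetric intervals. Shifting a centered Gaussian reduces the probability of each such interval. Hence
$$I(s)\ge I(0)=1-\sqrt d\;\mathbb E\big[G^2\operatorname{sech}(\sqrt q\,GG')\big]\ge q/\alpha_*.$$
The equality holds because $e^{-t^2/2}$ times the $\mathcal N(0,q/d)$ density is $\sqrt d$ times the $\mathcal N(0,q)$ density. Thus $h^0/I(s)$ satisfies the first two equations of (4.7). For every $s$, its second moment is
$$d/I(s)\le\alpha_*v<\beta\rho v.\tag{4.8}$$

*(b) Truncation.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported on $[-2,2]$. As a function of $(\omega,y)$, set
$$h^1=h^0\cdot\Big[1-\Big(1-\chi\Big(\frac{y-\omega}R\Big)\Big)\Big(1-\chi\Big(\frac{y+\omega}R\Big)\Big)\Big].$$
This function is smooth, even in $y$, and supported where $\big||y|-|\omega|\big|\le2R$. In that region, away from a compact set, $h^0$ equals $\operatorname{sign}(\omega y)y-\omega$ plus a term that decays rapidly with all its derivatives. The first term has modulus at most $2R$. So $h^1$ and each of its derivatives are bounded.

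We have $h^1=h^0$ when $|W|\le R$, and $\|h^0\|_{L^4}\le\|W\|_{L^4}$. Hence $h^1\to h^0$ in $L^2$ as $R\to\infty$, uniformly in $s$. Put
$$c_1(s)=\frac d{\mathbb E[Wh^1]},\qquad c_2(s)=-\frac{c_1(s)\,\mathbb E[Uh^1]}{1+v}.$$
Then $c_1h^1+c_2u$ satisfies the first two equations of (4.7). For large $R$, (4.8) shows that its second moment is below $\beta\rho v$ for all $s$. Adding a constant $c_3(s)\ge0$ gives the third equation and preserves the first two. All three coefficients are bounded in $s$, so Condition 2 holds. $\square$

**4.4. Proof of Theorem 3.2.** Assume first that $s=0$, and fix $\beta\in(1/2,\beta')$. Truncating, recentering and rescaling $(y^2-1)/2$ gives a smooth even function $\psi$, bounded with bounded derivatives, such that
$$\mathbb E\psi(G)=0,\qquad\mathbb E[(G^2-1)\psi(G)]=1,\qquad\rho:=\mathbb E\psi(G)^2/\beta<1.$$
For every $v\ge0$, the pair $h=u\psi(y)$, $b=0$ is a rule from $v$ to $c_1+\rho v$, where $c_1=\mathbb E[G^2\psi(G)^2]/\beta$.

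*(a) A small subspace that meets the signal.* Run Algorithm 1 with this rule and with $z^0(S)=z$ for all $S$. The output is $\Gamma z$ for a matrix $\Gamma$ that can be computed from the data in $O(n^3)$ operations.

For the analysis, let $g$ be independent of the data and uniform on $\{\pm n^{-1/2}\}^n$. Apply Theorem 3.1 with $\varepsilon_0=2\sqrt\theta$, first to $z=x$ with $v_0=0$, and then to $z=x\pm g$ with $v_0=1$. The two values of $v_T$ differ by $\rho^T$. For small $\delta$, w.h.p.
$$\langle\Gamma x,x\rangle\ge\tfrac34,\qquad\|\Gamma x\|^2\le R_0^2:=2+\frac{c_1}{1-\rho},\qquad\|\Gamma g\|^2\le\rho^T+C\delta.$$
The last bound follows from the parallelogram identity. Given $\Gamma$, the Paley–Zygmund inequality shows that $\|\Gamma g\|^2\ge\|\Gamma\|_F^2/(2n)$ with probability at least $1/12$. So w.h.p. $\|\Gamma\|_F^2\le2(\rho^T+C\delta)n$.

Let $V$ be spanned by the left singular vectors of $\Gamma$ with singular values above $1/4$, and let $P$ be the projection onto $V$. Since $3/4\le\langle\Gamma x,x\rangle\le R_0\|Px\|+1/4$, we obtain
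$$\|Px\|\ge\frac1{2R_0},\qquad\dim V\le32(\rho^T+C\delta)n.$$
The constant $R_0$ does not depend on $T$. Choosing $T$ large, and then $N$ large and $\theta$ small, makes $\dim V/n$ as small as we wish.

*(b) Searching the subspace.* Use $m'=\lfloor(\beta'-\beta)n\rfloor$ new rows to form $M=\frac1{m'}\sum_i\psi(y_i)a_ia_i^\top$. For a unit vector $w$, removing the noise as in (4.1) and using the last assertion of (P5) gives
$$\mathbb E\,w^\top Mw=\langle w,x\rangle^2+O(\theta^{1/4}).$$
The summands are sub-exponential. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $V$, which has at most $9^{\dim V}$ points. If $\dim V/n$ and $\theta$ are small enough, w.h.p.
$$\|P(M-xx^\top)P\|\le1/(16R_0^2).$$
A unit vector $w\in V$ maximizing $w^\top Mw$ then satisfies $\langle w,x\rangle^2\ge1/(8R_0^2)$. This is the first estimator. It works under FR($\theta_1$) with $s=0$, for some $\theta_1>0$.

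*(c) A general reference.* Take $\theta_0\le\theta_1/2$. If $\mathbb P(|s|>\theta_1/2)\le\theta_1/2$, then FR($\theta_1$) holds with $s$ replaced by zero, and the first estimator applies.

Otherwise, let $\Phi$ be the standard Gaussian distribution function and put
$$h(y,s)=\operatorname{sign}(s)\big[\Phi(y-|s|)+\Phi(-y-|s|)\big].$$
This function is even in $y$ and bounded by $1$. Integration by parts gives $\mathbb E[Gh(s+G,s)\mid s]=(1-e^{-s^2})/(2\sqrt\pi)$. By the argument for (4.1) and by (P5),
$$\mathbb E[\langle a,x\rangle h(y,s)]\ge\frac{\theta_1(1-e^{-\theta_1^2/4})}{4\sqrt\pi}-C\theta_0^{1/4}.$$
This is a positive constant when $\theta_0$ is small. The average of $a_ih(y_i,s_i)$ over $\lfloor\beta'n\rfloor$ rows has bounded norm w.h.p., by (P2). Its inner product with $x$ concentrates by Chebyshev's inequality. Its normalization is the second estimator. $\square$

**4.5. Proof of Theorem 3.3.** Since $\beta>1$, we can choose $\beta'\in(1/2,\beta/2)$. Take $c_0,\theta_0$ from Theorem 3.2, and put $\lambda_0=2/c_0$ and $v_0=\lambda_0^2$. Fix $\rho\in(\alpha_*/\beta,1)$ and $T$ with $\rho^Tv_0\le\varepsilon^2/2$. We use the rules of Lemma 3.1 with $v_t=\rho^tv_0$.

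Call $R\subset[N]$ *large* if $|R|>N\beta'/\beta$. For large $R$, apply an estimator of Theorem 3.2 to the blocks in $R$. Set its coordinates of modulus above $\sqrt\theta$ to zero, and call the result $w(R)$. This truncation changes the inner product with $x$ by at most $\sqrt\theta$, and it ensures $\|w(R)\|_4\le\theta^{1/4}$. For the other sets, put $w(R)=0$.

Given numbers $\lambda_R\in\theta\mathbb Z\cap[-\lambda_0,\lambda_0]$, define
$$\bar z(S)=2^{-|S|}\sum_{R\subset S}\lambda_Rw(R),\qquad z^0(S)=\bar z(S)+\sqrt{1+v_0-\|\bar z(S)\|^2}\;g,$$
where $g$ is independent of the data and uniform on $\{\pm n^{-1/2}\}^n$. FLAT runs Algorithm 1 for both estimators and for all choices of $(\lambda_R)$. The number of runs does not depend on $n$.

Consider the run with the correct estimator, in which $\lambda_R$ is the allowed value nearest to $1/\langle w(R),x\rangle$ (or zero if this is undefined). Each $\lambda_R$ depends only on the blocks in $R$, so the independence hypothesis of Theorem 3.1 holds.

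If $\theta\le\min\{\theta_0,c_0^2/4\}$, then w.h.p. $|\lambda_R\langle w(R),x\rangle-1|\le\theta$ for all large $R$. For $|S|\ge N-2T$, Chebyshev's inequality shows that all but a fraction $C/N$ of the subsets of $S$ are large. Moreover, $g$ is asymptotically orthogonal to $x$ and to $\bar z(S)$. The first part of (3.2) follows with $\varepsilon_0=C(\theta^{1/4}+1/N)$.

Let $\zeta_l(R)$ equal $1$ if $l\in R$ and $-1$ otherwise. Then
$$\bar z(S)-\bar z(S\setminus l)=2^{-|S|}\sum_{R\subset S}\zeta_l(R)\,\lambda_Rw(R).$$
The functions $\zeta_l$ are orthonormal, so Bessel's inequality gives $\sum_l\|\bar z(S)-\bar z(S\setminus l)\|^2\le\lambda_0^2$. The map $r\mapsto\sqrt{1+v_0-r^2}$ is $\lambda_0$-Lipschitz on $[0,\lambda_0]$. Hence the second part of (3.2) holds with $D=\lambda_0^2(1+\lambda_0)^2$, which does not depend on $N$.

By Theorem 3.1, the output $z$ of this run satisfies w.h.p.
$$\|z-x\|^2\le v_T+2\operatorname{err}_{v_T}(z)\le\varepsilon^2/2+C\delta.$$
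Take $N$ large and $\theta$ small. $\square$

**4.6. Proof of Lemma 3.2.** Let $j=|J|$. A trial takes $j+1$ new rows and tries all signs for their observations. For each choice, it solves the first $j$ equations $\langle a_i,z'\rangle=\pm y_i$ for $z'$ supported on $J$, skipping singular systems. It then computes $r=|\pm y_{j+1}-\langle a_{j+1},z'\rangle|$.

The trial lists $(z',0)$ and a $c_1\gamma r$-net of the ball of radius $C_1r$ around this point in $\mathbb R^J\times\mathbb R$. This is a bounded number of pairs.

Consider the correct signs. By (P1), each restricted row $(a_i)_J$ has distance at least $1/2$ from the span of the previous ones with conditional probability at least $c$. So the determinant of the system has modulus at least $2^{-j}$ with probability at least $c^j$.

For large $C$ and small $\gamma$, with probability at least $c^j/2$ it also holds that the entries of the system are bounded by $C$, that $|\langle a_i,x_{J^c}\rangle|\le C\sigma$ for $i\le j$, and that these rows are not outliers. On this event,
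$$\sigma\le\|z'-x\|\le C'(\sigma+\nu).$$

Suppose now that $\nu<\gamma\sigma\le\sigma/4$. With conditional probability at least $c/2$, the last row is not an outlier and
$$\tfrac12\|x-z'\|\le|\langle a_{j+1},x-z'\rangle|\le C\|x-z'\|.$$
Then $\sigma/4\le r\le C''\sigma$. For suitable $c_1,C_1$, the net contains a good pair.

Each trial thus succeeds with probability bounded below. HEAD performs $\lceil\log n\rceil$ independent trials. $\square$

**4.7. Proof of Lemma 3.3.** Put $\varrho=\hat\sigma(\|z\|+\hat\sigma)$. For $\gamma\le1/4$, goodness gives $\sigma\|x\|/2\le\varrho\le3\sigma\|x\|$, as well as $\|x-z\|\le2\sigma$ and $\|x+z\|\le3\|x\|$. Hence each moment of
$$X=\big(\langle a,x\rangle^2-\langle a,z\rangle^2\big)/\varrho=\langle a,x-z\rangle\langle a,x+z\rangle/\varrho$$
is bounded in terms of $K$. Since $z_j=0$ and $p\ne j$,
$$\big|\mathbb E[X\xi_p\xi_j]\big|=2|x_px_j|/\varrho\ge2\theta^2/3.$$

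Clipping $X$ changes this expectation by at most $C/\Lambda$. On rows that are not outliers, replacing $\langle a,x\rangle^2$ by $y^2$ changes $X$ by at most $C\gamma(1+|\langle a,x\rangle|/\|x\|)$. After clipping, outliers change the expectation by at most $2\Lambda\sqrt\gamma$. So $|\mathbb E\mu_j|\ge\theta^2/2$ for large $\Lambda$ and small $\gamma$, and w.h.p. $|\mu_j|\ge\theta^2/3$.

By (P2), w.h.p. $\|\mu\|\le C\Lambda$. Thus at most $C\Lambda^2/\theta^4\le\Lambda^3$ coordinates have modulus at least $\theta^2/3$. $\square$

**4.8. Proof of Lemma 3.4.** Let $A$ be the matrix of main rows. By (P3) and a union bound, there are $\eta_0,c>0$ such that, w.h.p., deleting any $\lfloor\eta_0m_1\rfloor$ rows leaves a matrix with least singular value at least $c\sqrt{m_1}$.

Delete the rows carrying the largest entries of $|Au|$. Some remaining entry is at least $c\|u\|$, so all deleted entries are as well. Thus
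$$\|Au\|_1\ge c_1m_1\|u\|\qquad\text{for all }u.$$

Let $E$ consist of the outliers, the rows with $|\langle a_i,x\rangle|\le r/\eta$, and the rows with $|\langle a_i,\tilde x-x\rangle|>r/\eta$. W.h.p. the first two classes have at most $2\eta m_1$ elements each. The third has at most $\eta^2\|A\|^2$ elements, for every admissible $\tilde x$. For small $\eta$, we get $|E|\le5\eta m_1$ and
$$\|(Au)_E\|_1\le\sqrt{|E|}\,\|A\|\,\|u\|\le c_1m_1\|u\|/4.$$

Outside $E$, the signs in (2.2) are correct and the errors are at most $\nu$. Put $u=z-x$ and compare the objective at $z$ and at $x$:
$$0\ge\|(Au)_{E^c}\|_1-\|(Au)_E\|_1-2m_1\nu\ge c_1m_1\|u\|/2-2m_1\nu.\qquad\square$$

**4.9. Proof of Theorem 3.4.** Choose the constants in the following order:

1. Fix $\beta\in(\alpha_*,\alpha)$, and take $\eta$ from Lemma 3.4.
2. Put $\varepsilon=c\eta^2$ with $c$ small, and take $\theta\le c\eta$ as in Theorem 3.3.
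3. Take $j_0\ge C\eta^{-4}\theta^{-2}$ with $C$ large, and take $\Lambda$ from Lemma 3.3.
4. Take $\kappa$ from (4.10) below. Finally, take $\gamma$ sufficiently small in terms of all these constants.

For large $n$, the algorithm uses at most $\alpha n$ rows.

*(a) Some candidate is accurate.* Relabel the coordinates so that $|x_1|\ge|x_2|\ge\cdots$, and put $\sigma_j=\|x_{[j]^c}\|$. Let $j\ge0$ be the least index for which
$$\gamma\sigma_j\le\nu,\qquad\text{or}\qquad|x_{j+1}|\le\theta\sigma_j,\qquad\text{or}\qquad j=j_0.$$

The tuple $J=(1,\dots,j)$ enters the queue w.h.p. This is clear for $j\le1$. If $j\ge2$, minimality gives $|x_1|>\theta\|x\|$, and also $\nu<\gamma\sigma_i$ and $|x_{i+1}|>\theta\sigma_i$ for $1\le i<j$. By Lemma 3.2, HEAD lists a good pair for $(1,\dots,i)$, and this pair is independent of the main rows. Lemma 3.3 then puts $(1,\dots,i+1)$ in the queue.

Write $\sigma=\sigma_j$. There are three cases.

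*Case 1: $\gamma\sigma\le\nu$.* By Lemma 3.2, some recorded vector is within $C\nu$ of $x$.

In the other two cases $\nu<\gamma\sigma$. We condition on the HEAD rows and fix a good pair $(z,\hat\sigma)$ for $J$.

*Case 2: $|x_{j+1}|\le\theta\sigma$.* Put $x'=x_{J^c}/\sigma$ and $s=\langle a,z\rangle/\hat\sigma$. Then $\|x'\|_\infty\le\theta$, and $s$ is independent of $a_{J^c}$. On rows that are not outliers,
$$\big|y/\hat\sigma-|s+\langle a,x'\rangle|\big|\le\big(\nu+|\langle a,x-z-\hat\sigma x'\rangle|\big)/\hat\sigma.$$
Since $\|x-z-\hat\sigma x'\|\le\gamma\sigma$, Chebyshev's inequality gives FR($\theta$) for small $\gamma$. By Theorem 3.3, some recorded vector is within $r=2\varepsilon\sigma$ of $x$. Conditioning on $a_J$ and using (P4),
$$\mathbb P(|\langle a,x\rangle|\le r/\eta)\le C(\varepsilon/\eta+\theta)\le\eta.$$

*Case 3: $j=j_0$ and $|x_{j+1}|>\theta\sigma$.* The recorded vector $z$ is within $r=2\sigma$ of $x$. At least $j_0$ coordinates of $x$ have modulus above $\theta\sigma$, so (P4) gives
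$$\mathbb P(|\langle a,x\rangle|\le r/\eta)\le\frac{C}{\eta\theta\sqrt{j_0}}\le\eta.$$

Lemma 3.4 applies in Cases 2 and 3. In all cases, w.h.p. some candidate $z^*$ satisfies $\|z^*-x\|\le C\nu$.

*(b) The cost.* Each tuple has $O(\log n)$ children and length at most $j_0$. So there are $n^{1+o(1)}$ tuples and candidates. Each call of FLAT takes $O(n^3)$ operations and $O(1)$ spectral decompositions. This gives the stated cost.

*(c) Selection.* For fixed $z$, put $M=zz^\top-xx^\top$ and $Q=a^\top Ma$. Expanding the square gives
$$\mathbb EQ^2=(\operatorname{tr}M)^2+2\sum_{i\ne l}M_{il}^2+(\tau-1)\sum_iM_{ii}^2.\tag{4.9}$$
Also $\|M\|_F^2\ge\frac12\|z-x\|^2\|z+x\|^2$ and $\|Q\|_{L^4}\le C\|z-x\|\|z+x\|$. Hence $\|Q\|_{L^4}\le C\|Q\|_{L^2}$ when $\tau>1$. When $\tau=1$, this holds with $C=3$ by Bonami's inequality for quadratic polynomials in random signs.

Apply the Paley–Zygmund inequality to $Q^2$, and Markov's inequality to $|\langle a,z\rangle|+|\langle a,x\rangle|$. We obtain $\kappa=\kappa(K,\tau)>0$ such that
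$$\mathbb P\Big(\big||\langle a,z\rangle|-|\langle a,x\rangle|\big|\ge\kappa\operatorname{gap}(z,x)\Big)\ge\kappa.\tag{4.10}$$

Take $\gamma\le\kappa/8$. The candidates are independent of the test rows. A residual of $z$ is at least $\kappa\operatorname{gap}(z,x)-\nu$ with probability at least $7\kappa/8$. A residual of $z^*$ exceeds $\nu+\sqrt{8/\kappa}\,\|z^*-x\|$ with probability at most $\kappa/4$. Hoeffding's inequality and a union bound over the candidates give, w.h.p.,
$$\kappa\operatorname{gap}(\hat x,x)-\nu\le\operatorname{score}(\hat x)\le\operatorname{score}(z^*)\le C\nu.$$
This is the main bound.

If $\tau>1$, then (4.9) gives $\operatorname{gap}(\hat x,x)\ge c\operatorname{dist}(\hat x,x)$, which proves (i).

If $\tau=1$ and $\nu=0$, then (4.9) shows that $\hat x\hat x^\top-xx^\top$ is diagonal with zero trace. If this matrix is nonzero, it has rank two. Its range is then a coordinate plane containing $x$, so $x$ has at most two nonzero coordinates. This proves (ii). $\square$

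## 5. APPENDIX

**5.1. Properties of sub-Gaussian random variables.** Let $a$ be as in Definition 1.1, and let $A$ have $m$ independent rows with this law.

**(P1)** We have $\|\langle a,u\rangle\|_{\psi_2}\le C\|u\|$ [24]. By the Paley–Zygmund inequality, $\mathbb P(|\langle a,u\rangle|\ge\|u\|/2)\ge c$. By Bessel's inequality, $\|\mathbb E[aX]\|\le\|X\|_{L^2}$ for every square-integrable $X$.

**(P2)** W.h.p. $\|A\|\le C(\sqrt m+\sqrt n)$ [24]. If $A'$ is an independent copy and $m\to\infty$, then w.h.p. $\|AA'^\top\|\le C\sqrt m\,\|A'\|$. Indeed, given $A'$, the variable $u^\top AA'^\top w$ has sub-Gaussian norm at most $C\|A'\|$ for unit $u,w\in\mathbb R^m$. A union bound over two $1/4$-nets gives the claim.

**(P3)** For $m\ge n$ and $t>0$, [25, Theorem 1.1] states that
$$\mathbb P\big(s_{\min}(A)\le t(\sqrt m-\sqrt{n-1})\big)\le(Ct)^{m-n+1}+e^{-cm}.$$

**(P4)** For $u\ne0$, the Berry–Esseen theorem gives
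$$\sup_t\mathbb P(|\langle a,u\rangle-t|\le r)\le C(r+\|u\|_\infty)/\|u\|.$$
If $j$ coordinates of $u$ have modulus at least $\lambda>0$, the Kolmogorov–Rogozin inequality bounds the same quantity by $C(1+r/\lambda)/\sqrt j$. See [26] for both.

**(P5)** Suppose that the derivatives of $f(u,y)$ of orders $0$ to $3$ are bounded by $L(1+|u|)^2$, and that $\|z\|,\|x\|\le L$. Replacing $a$ by a standard Gaussian vector changes $\mathbb Ef(\langle a,z\rangle,\langle a,x\rangle)$ by at most $C(\|z\|_\infty+\|x\|_\infty)$. If $\partial_u^3f=0$, the change is at most $C\|x\|_\infty$.

This follows by Lindeberg's method. Replacing coordinate $j$ costs at most $C(|z_j|^3+|x_j|^3)$ in general, and at most $C|x_j|(z_j^2+x_j^2)$ in the second case.

**5.2. Technical tools in the proof of Theorem 3.1.**

**Lemma 5.1.** *Fix $N$, and let $z,u$ be deterministic vectors of bounded norm. With $H=h(\langle a,z\rangle,y,s)$, the following limits hold in probability, uniformly in $z$ and $u$:*
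$$\langle F_k^\circ(z),u\rangle\to0,\qquad\|F_k^\circ(z)\|_4\to0,\qquad\|F_k^\circ(z)\|^2-\frac n{m_0}\mathbb EH^2\to0.$$

*Proof.* The vector $F_k^\circ(z)$ is the average of $m_0\asymp n$ independent copies $X_i$ of $X=aH-\mathbb E[aH]$. Since $|H|\le L(1+|\langle a,z\rangle|)$, all unit projections of $X$ have bounded fourth moments. Hence $\mathbb E\langle F_k^\circ(z),u\rangle^2=O(1/n)$ and $\mathbb E\|F_k^\circ(z)\|_4^4=O(1/n)$.

The covariance $\Sigma$ of $X$ has bounded norm. So $m_0^{-2}\sum_{i\ne j}\langle X_i,X_j\rangle$ has mean zero and variance at most $2m_0^{-2}\operatorname{tr}\Sigma^2=O(1/n)$.

The diagonal sum $m_0^{-2}\sum_i\|X_i\|^2$ has variance at most $m_0^{-3}\mathbb E\|X\|^4=O(1/n)$. Its mean is $(n/m_0)\mathbb EH^2+O(n^{-1/2})$, because $\|a\|^2-n$ has $L^2$ norm $O(\sqrt n)$. $\square$
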